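# Five Treatments Are Safe: Gradient Ascent in Reduced-Rank Multi-objective Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to policy learning with many outcomes denoises them by reduced-rank regression and then improves a logistic policy by gradient steps. We ask whether the second stage finds the optimal policy when the first stage is perfect. With Gaussian covariates and treatments in general position, the answer depends on the number of treatments. With at most five, gradient ascent reaches the optimal value from every initialization, and we give the exact rate. With six, it can fail. With seven or more, every problem has an open set of bad initializations, and the uniform initialization fails on an open set of problems. From that initialization, thresholding the first iterate gives exactly the optimal policy. Yet with enough treatments, continued training can retain an arbitrarily small fraction of the optimal gain.

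## 1 Introduction

Social programs are judged on many noisy outcomes, and they often offer several kinds of help. Nwankwo, Jordan and Zhou (2024) address the first feature. Their Algorithm 1 standardizes the covariates, fits a reduced-rank regression in each arm, combines the outcomes using preference weights, and takes gradient steps on a logistic policy. They work with two arms and remark that the model extends to more. The trial in their case study has four. Their guarantees concern the maximizer of the estimated value and leave open whether gradient steps reach it.

We ask *how many treatments this algorithm can handle*. We grant it the true outcome model and exact gradients. The objective then has no stationary point, and the policy class approximates the optimal policy arbitrarily well. Nevertheless, convergence is guaranteed exactly when there are at most five treatments.

The number five comes from a race. When the policy weights have size $R$, they grow at speed $R^{-3}$. Suppose the policy uses $q+1$ treatments. A neglected treatment may then be tried only on individuals for whom all $q+1$ nearly tie, who make up a fraction $R^{-q}$ of the population. Its total progress is of order $\int^\infty R^{3-q}\,dR$, which is finite once $q\ge5$.

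Our contributions are as follows. First, we prove that no trajectory can settle on an incomplete menu of four or fewer treatments. Second, we show that the borderline case $q=4$ admits true failure. Third, we show that every menu of six or more treatments is a trap, and that the resulting loss can be nearly total.

## 2 Problem Setup and Related Work

There are $m\ge2$ treatments, covariates $X\in\mathbb R^p$, potential outcomes $Y(a)\in\mathbb R^k$, and nonzero preference weights $\rho\in\mathbb R^k$. Larger outcomes are better.

### 2.1 Reduced-rank outcomes with multiple treatments

The first two assumptions describe the model of Nwankwo et al. after standardization.

**Assumption 1 (Standardized covariates).** $X\sim N(0,I_p)$.

**Assumption 2 (Reduced-rank outcomes).** $\mathbb E[Y(a)\mid X]=A_aB_aX$, where $A_a$ is $k\times r$ and $B_a$ is $r\times p$.

The gain from treatment $a$ is therefore $\beta_a\cdot X$, where $\beta_a=B_a^\top A_a^\top\rho$.

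**Assumption 3 (General position).** The vectors $\beta_1,\dots,\beta_m$ are affinely independent.

If $p\ge m-1$, this holds for almost every choice of the matrices, at any rank $r\ge1$. We call such a $\beta$ an *instance*. Every instance arises from a rank-one model.

### 2.2 Policy optimization

The multinomial logistic policy and its value are
$$\pi_a(x)=\frac{e^{\theta_a\cdot x}}{\sum_b e^{\theta_b\cdot x}},\qquad V(\theta)=\mathbb E\sum_a\pi_a(X)\,\beta_a\cdot X.$$
Under correct specification, $V$ is the population objective of the direct, denoised inverse propensity and control variate estimators of Nwankwo et al. We study the iteration
$$\theta^{n+1}=\theta^n+\eta\nabla V(\theta^n),\qquad 0<\eta\le \frac1{3\|\beta\|},$$
where $\|\cdot\|$ is the Frobenius norm. All results hold for every step size in this range.

A *menu* is a set $S\subseteq[m]$. Its best value is $V_S^*=\mathbb E\max_{a\in S}\beta_a\cdot X$. We write $V^*=V^*_{[m]}$. By Assumption 3, $V_S^*<V^*$ for every proper menu. The uniform policy $\theta=0$ has value zero.

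### 2.3 Related work

**Softmax policy gradient.** With one parameter per state and action, the method converges globally (Agarwal et al., 2021; Mei et al., 2020). With shared parameters there can be exponentially many local maxima (Chen et al., 2019; see also Aouali, 2026). Chen, Šiška and Szpruch (2026) obtain global convergence with entropy regularization, which changes the objective.

The closest results are those of Mei et al. (2023) and Lin et al. (2025). For a single context, they give sufficient conditions on the action features for convergence, and three-action counterexamples with linear rewards. We borrow their observation that progress in a direction that orders the rewards correctly is nonnegative. Their analysis tracks a policy that collapses onto one action. Ours has a continuum of contexts, and its limits are partitions of the covariate space. To our knowledge, no threshold in the number of actions was known in this setting.

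**Linear classifiers.** Diakonikolas et al. (2020) analyze sigmoid objectives for two classes through the mass near the decision boundary. Kühn, Thelge and Rosenow (2026) use boundary layers to derive power laws for softmax classification in a symmetric model. Lemma 5 below is an expansion of that kind. It applies only near a given ray, so our global result needs a separate argument.

## 3 Analysis

### 3.1 At most five treatments

Write $u_{ab}=u_a-u_b$ for any family of vectors, and let $\varphi$ be the density of $X$. For a menu $S$ with mean coefficient vector $\bar\beta$, define the decision boundaries
$$\Gamma_{ab}=\{y:\beta_a\cdot y=\beta_b\cdot y\ge\beta_i\cdot y\text{ for all }i\in S\}$$
and the constants
$$\Lambda=\sum_{a\in S}|\beta_a-\bar\beta|^2,\qquad \kappa=2\zeta(2)\sum_{a<b\text{ in }S}\frac1{|\beta_{ab}|}\int_{\Gamma_{ab}}\varphi .$$
The integrals are surface integrals, and $\zeta$ is the Riemann zeta function.

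**Theorem 1 (Five treatments are always learned).** *If $m\le5$, then for every instance and every $\theta^0$,*
$$V^*-V(\theta^n)\sim\frac14\sqrt{\frac{\kappa\Lambda}{\eta n}},$$
*where $\kappa$ and $\Lambda$ are computed for $S=[m]$. For any $m$, if $V(\theta^0)\ge0$, then $V(\theta^n)\to V_S^*$ for some menu with $|S|\ge\min(m,5)$.*

### 3.2 Six treatments

**Theorem 2 (Five is sharp).** *Let $m=6$ and $p\ge5$.*

*(a) There is an instance on which, for some $\theta^0$, $V(\theta^n)\to V^*_{[5]}<V^*$.*

*(b) Let $\beta_1,\dots,\beta_5$ form a regular simplex of unit vectors. Let $\beta_6$ be orthogonal to them, with small length $\epsilon$. From $\theta^0=0$, we have $V^*-V(\theta^n)\ge c\epsilon^5$ for all $n\le e^{c/\epsilon}$, for a constant $c>0$.*

### 3.3 Seven or more treatments

Say that a trajectory is *trapped on $S$* if its policies converge almost everywhere to the optimal policy for the menu $S$.

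**Theorem 3 (Large menus are traps).**

*(a) For every instance and every menu with $|S|\ge6$, a nonempty open set of initializations is trapped on $S$.*

*(b) For every $m\ge7$ and $p\ge m-1$, there is a nonempty open set of instances on which the trajectory from $\theta^0=0$ is trapped on six treatments.*

*(c) For every $\delta>0$, there are $m$, $p$ and a nonempty open set of instances on which the trajectory from $\theta^0=0$ has limiting value at most $\delta V^*$.*

From $\theta^0=0$, equation (1) below gives $\theta^1_{ab}=(\eta/m)\beta_{ab}$. Assigning the treatment with the largest logit after one step is thus exactly optimal. In parts (b) and (c), further training destroys this property permanently, even though $V$ increases at every step.

**Corollary 4 (Late arrivals).** *Suppose that training on a menu $S$ converges to $V_S^*$. At some step a new treatment is added, with weights equal to the average of the current weights, and Assumption 3 holds for the enlarged menu.*

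- *If $|S|\le4$, training converges to the new optimal value.*
- *If $|S|\ge6$ and the addition is late enough, the trajectory is trapped on $S$, however valuable the new treatment is.*

## 4 Conclusion

Gradient ascent on the reduced-rank policy value is guaranteed to work for up to five treatments and no more. For larger menus, one should compare the trained policy with the rule that picks the largest fitted gain.

Our results use population gradients, Gaussian covariates, no intercept and Assumption 3. We have not settled whether six treatments are learned from almost every initialization. The example in Theorem 3(c) uses a very large number of treatments.

## Impact Statement

A treatment that training abandons is withheld from the people it would help most. Because the value rises throughout training, the learning curve does not reveal this.

## References

- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
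- Aouali (2026). On-policy and off-policy learning for large action spaces. arXiv:2607.28408.
- Balinski (1961). On the graph structure of convex polyhedra in $n$-space. *Pacific J. Math.*
- Chen, Gummadi, Harris and Schuurmans (2019). Surrogate objectives for batch policy optimization in one-step decision making. *NeurIPS*.
- Chen, Šiška and Szpruch (2026). Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
- Diakonikolas, Kontonis, Tzamos and Zarifis (2020). Learning halfspaces with Massart noise under structured distributions. *COLT*.
- Kühn, Thelge and Rosenow (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- Lin et al. (2025). Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155.
- Mei, Xiao, Szepesvári and Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
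- Mei, Dai, Agarwal, Ghavamzadeh, Szepesvári and Schuurmans (2023). Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*.
- Nwankwo, Jordan and Zhou (2024). Reduced-rank multi-objective policy learning and optimization. arXiv:2404.18490.

## A Global analysis

In this appendix, the constants $c,C$ may depend on $\beta$, $\eta$ and $\theta^0$.

### A.1 Preliminaries

We use two standard facts.

- The $L^1$ Poincaré inequality $\mathbb E|f-\mathbb Ef|\le C\,\mathbb E|\nabla f|$ holds for the Gaussian law and for the uniform law on a bounded convex open set.
- The edge graph of a polytope of dimension at least two is 2-connected (Balinski, 1961). Hence any two edges lie on a common cycle.

Let $M_{ab}=\mathbb E[\pi_a\pi_bXX^\top]$ and $g_a=\nabla_{\theta_a}V$. Differentiation gives
$$\langle\nabla V,u\rangle=\sum_{a<b}\beta_{ab}^\top M_{ab}u_{ab},\qquad g_a=\sum_{b\ne a}M_{ab}\beta_{ab}.\tag1$$

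At fixed $x$, the second derivative of the integrand of $V$ in direction $u$ is at most $\max_{a,b}|\beta_{ab}\cdot x|\sum_a(u_a\cdot x)^2$ in absolute value. By Cauchy–Schwarz, $\nabla V$ is $\sqrt6\|\beta\|$-Lipschitz. Therefore
$$V(\theta^{n+1})\ge V(\theta^n)+\tfrac\eta2\|\nabla V(\theta^n)\|^2.\tag2$$
So $V(\theta^n)$ increases to a limit $V_\infty$, and the squared gradients are summable.

Since $\sum_ag_a=0$, we may assume that $\sum_a\theta_a=0$. Put $R=\|\theta\|$ and $D=\langle\nabla V,\beta\rangle$. Define the convex body of near ties
$$K_{ab}=\{x:|x|+N_{ab}(x)\le1\},\qquad N_{ab}(x)=2\max_i\theta_i\cdot x-\theta_a\cdot x-\theta_b\cdot x.$$
Let $w_{ab}$ be its volume, and let $h_{ab}(v)=\max_{x\in K_{ab}}|v\cdot x|$.

**Lemma 1 (Near ties).** *Uniformly in $\theta$,*
$$\mathbb E\pi_a\pi_b\asymp w_{ab},\qquad v^\top M_{ab}v\asymp w_{ab}h_{ab}(v)^2,\tag3$$
$$w_{ab}\le CD^{1/3},\qquad|\langle\nabla V,\theta\rangle|\le CD^{2/3},\qquad D\ge c(1+R)^{-3}.\tag4$$
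*For any menu $S$, the function $f=\sum_{b\notin S}\pi_b$ satisfies $|\nabla f|\le2Rf(1-f)$ and*
$$\mathbb Ef\,(1-\mathbb Ef)\le C(1+R)\sum_{a\in S,\,b\notin S}w_{ab}.\tag5$$

*Proof.* We have $m^{-2}e^{-N_{ab}}\le\pi_a\pi_b\le e^{-N_{ab}}$, and $N_{ab}$ is positively homogeneous. Also $\int_0^\infty t^{j-1}e^{-tN-t^2/2}dt\asymp(1+N)^{-j}$ for $N\ge0$. Polar coordinates therefore give $\mathbb E\pi_a\pi_b\asymp w_{ab}$ and $v^\top M_{ab}v\asymp\int_{K_{ab}}(v\cdot x)^2dx$. If $x^*$ attains $h_{ab}(v)$, then $|v\cdot x|\ge h_{ab}(v)/2$ on $\frac34x^*+\frac14K_{ab}\subseteq K_{ab}$. This proves (3).

The body $K_{ab}$ lies in the unit ball and in a slab, so $w_{ab}\le Ch_{ab}(\beta_{ab})$. By (1) and (3), $D\ge cw_{ab}^3$. Since $h_{ab}(\theta_{ab})\le1$, Cauchy–Schwarz gives $|\beta_{ab}^\top M_{ab}\theta_{ab}|\le CD^{1/2}w_{ab}^{1/2}\le CD^{2/3}$.

Next, $\nabla f=\sum_{a\in S,b\notin S}\pi_a\pi_b\theta_{ba}$, which gives the gradient bound. Inequality (5) follows from the Poincaré inequality and
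$$\mathbb Ef(1-\mathbb Ef)=\operatorname{Var}f+\mathbb Ef(1-f)\le \mathbb E|f-\mathbb Ef|+\mathbb Ef(1-f).$$

Finally, $\mathbb E\pi_a\le\mathbb E[\pi_a/(\pi_a+\pi_b)]=1/2$ by the symmetry of $X$. Summing (5) over the choices $f=\pi_a$ gives $\max w_{ab}\ge c/(1+R)$. This yields the last bound in (4). ∎

### A.2 Results

**Lemma 2 (Growth).** *For large $n$, $R_n\asymp n^{1/4}$ and $\sum_{i<n}D_i\le Cn^{1/4}$.*

*Proof.* We have $\eta\sum_{i<n}D_i=\langle\theta^n-\theta^0,\beta\rangle\le C(1+R_n)$. By (2), (4) and Hölder's inequality,
$$R_n^2\le C+C\sum_{i<n}D_i^{2/3}\le C+Cn^{1/3}(1+R_n)^{2/3}.$$
Thus $R_n\le Cn^{1/4}$. Now (4) gives $D_i\ge ci^{-3/4}$, and the first identity gives $1+R_n\ge cn^{1/4}$. ∎

Call a sequence of times tending to infinity *settled* if, along it, $D=O(R^{-3})$ and $\theta/R$ converges to some $\bar\theta$. By Lemma 2, for fixed $\delta>0$, any sequence of windows $[N,(1+\delta)N]$ with $N\to\infty$ contains a settled sequence. We pass to subsequences freely.

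Let $L_S=\operatorname{span}\{\beta_{ab}:a,b\in S\}$. By Assumption 3, for $a\ne b$,
$$\beta_{ab}\in L_S\iff a,b\in S.\tag6$$

**Lemma 3 (Settled iterates select a menu).** *Along a settled sequence there are a menu $S$ with $|S|\ge2$, a sign $s$, and scalars $\lambda$ with $s\lambda\asymp R$, such that:*

*(i) $\theta_{ab}=\lambda\beta_{ab}+O(1)$ for $a,b\in S$, and the vectors $\bar\theta_a$, $a\in[m]$, span $L_S$.*

*(ii) For $a\in S$, $\pi_a\to1$ locally uniformly on the open cone where $a$ uniquely maximizes $s\beta_a\cdot x$ over $S$.*

*(iii) With $f=\sum_{b\notin S}\pi_b$, we have $\mathbb Ef\to0$ and $V=sV_S^*+O(R^{-2}+\mathbb Ef)$.*

By (i) and (6), $\bar\theta$ determines $S$.

*Proof.* Let $P$ be the convex hull of the $\bar\theta_a$. It is not a point, since $\bar\theta$ is centered and has norm one. By (3) and (4), $\mathbb E\pi_a\pi_b=O(1/R)$ for every pair.

*Each vertex has one owner.* Let $O_v$ be the open cone on which the vertex $v$ uniquely maximizes $v\cdot x$ over $P$. Let $U$ be bounded, convex and open, with closure in $O_v$. Treatments with $\bar\theta_b\ne v$ have exponentially small probability on $U$. If $\bar\theta_a=\bar\theta_b=v$, then $|\theta_{ab}|=o(R)$. Hence
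$$\int_U|\nabla\pi_a|\le\sum_b|\theta_{ab}|\int_U\pi_a\pi_b\to0 .$$
So each $\pi_a$ is asymptotically constant in $L^1(U)$. Since $\int_U\pi_a(1-\pi_a)\to0$, along a subsequence one treatment $a(v)$ has $\pi_{a(v)}\to1$ in $L^1(U)$.

Enlarging $U$ shows that the same treatment works throughout $O_v$. The sets $\{\pi_a\ge1-\epsilon\}$ are convex, so the convergence is locally uniform. Let $S$ be the set of owners.

*Each edge is aligned.* Let $[v,v']$ be an edge, with owners $a,a'$ and direction $\nu=v-v'$. Choose a small cylinder with axis $\nu$, centered at a generic point of the normal cone of this edge. Its two ends are compact subsets of $O_v$ and $O_{v'}$. We can also make it avoid every hyperplane $\beta_{ij}^\perp$ for which $\beta_{ij}$ is not parallel to $\nu$.

Along each axial segment, $\pi_a$ falls from nearly one to nearly zero. Since $|\nabla\pi_a|\le2R\pi_a(1-\pi_a)$, some $b\ne a$ has $\int\pi_a\pi_b\ge c/R$ over the cylinder. If $\beta_{ab}$ were not parallel to $\nu$, we would get $D\ge c/R$, a contradiction.

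So $\beta_{ab}\parallel\nu$, and likewise $\beta_{a'b'}\parallel\nu$ for some $b'\neq a'$. By (6), distinct pairs have nonparallel differences. Therefore $b=a'$. We have shown that $w_{aa'}\ge c/R$ and that $v-v'$ is a nonzero multiple of $\beta_{aa'}$.

Sum these relations around a cycle of edges. Affine independence forces the multiples on the cycle to agree, so all of the multiples agree. Let $s$ be their sign. Then $P$ is a translated, rescaled copy of the simplex on $(\beta_a)_{a\in S}$, and every pair in $S$ is an edge. This proves (ii) and the claim about the span.

*The misalignment is bounded.* For $a,b\in S$, (3) gives $h_{ab}(\beta_{ab})\le C(D/w_{ab})^{1/2}\le C/R$. Write $\theta_{ab}=\lambda_{ab}\beta_{ab}+u$ with $u\perp\beta_{ab}$. Since $h_{ab}(\theta_{ab})\le1$, we get $h_{ab}(u)\le C$. Thus $K_{ab}$ lies in two orthogonal slabs, and $|u|\,w_{ab}\le C/R$. It follows that $u=O(1)$. Summing around triangles shows that the $\lambda_{ab}$ differ by $O(1)$. This proves (i).

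*The value.* By (ii), $\mathbb Ef\to0$. Each $\pi_b$ is within a factor $m$ of $\exp(\theta_b\cdot x-\max_i\theta_i\cdot x)$, which decreases along rays. Hence $\mathbb E f|X|\le C\,\mathbb Ef$. For $a,b\in S$, choosing $a$ where $b$ maximizes $s\beta_b\cdot x$ changes the value by at most
$$\mathbb E\big[|\beta_{ab}\cdot X|\,e^{-|\lambda||\beta_{ab}\cdot X|+C|X|}\big]=O(R^{-2}).$$
The limiting policy has value $sV_S^*$, which proves (iii). ∎

**Lemma 4 (Small menus exert a drift).** *In Lemma 3, suppose that $S\ne[m]$. Let $\beta_a^\perp$ be the projection of $\beta_a$ onto $L_S^\perp$. Then $|S|\ge4$. If $|S|=4$, then*
$$\mathbb Ef=O(R^{-2}),\qquad\liminf R^3\langle\nabla V,\beta^\perp\rangle>0.$$

*Proof.* Put $q=|S|-1$ and $L=L_S$. The span of $\{\theta_{ab}:a,b\in S\}$ converges to $L$. After rotations tending to the identity, we may assume that it equals $L$. This replaces $\beta$ and $\beta^\perp$ by sequences converging to them, which affects none of the estimates below.

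Write $x=y+u$ with $y\in L$ and $u\in L^\perp$. The logits of the treatments in $S$ all depend on $u$ in the same way. Let $H=o(R)$ be the largest norm of the $L^\perp$-component of $\theta_{ba}$, over $a\in S$ and $b\notin S$. Along a subsequence it is attained at a fixed $b^*$, with converging direction.

Using (6), choose a closed ball $U\subset L^\perp$ and $\delta>0$ such that, for $u\in U$, $|y|\le\delta$, $a\in S$ and $b\notin S$,
$$\theta_{b^*a}\cdot u\ge cH,\qquad|\beta_{ab}\cdot(y+u)|\ge c.$$
Then $D\ge c\int_U\int_{|y|\le\delta}f(1-f)\,dy\,du$.

Let $t_0=c'(1+H)/R$ with $c'$ small. For $|y|\le t_0$ we have $\theta_{b^*a}\cdot x\ge-1$ for all $a\in S$, so $f\ge c$. On a fixed cap of the sphere $|y|=\delta$, Lemma 3(ii) gives $f\to0$ uniformly. Along each ray to this cap, the bound $|\nabla f|\le2Rf(1-f)$ gives
$$\int_{t_0}^\delta f(1-f)\,t^{q-1}dt\ge c\,t_0^{q-1}/R.$$
Hence $D\ge c(1+H)^{q-1}R^{-q}$. Since $D=O(R^{-3})$, we conclude that $q\ge3$, and that $H=O(1)$ if $q=3$.

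Now let $q=3$, and take a pair $a,b$ not contained in $S$. Since $H=O(1)$, the body $K_{ab}$ contains
$$\{|y|\le c/R,\ |u|\le c\}.$$
By (6), $h_{ab}(\beta_{ab})\ge c$. Hence $cR^{-3}\le w_{ab}\le CD\le CR^{-3}$, and (5) gives $\mathbb Ef=O(R^{-2})$.

If $y+u\in K_{ab}$, the convex hull of this point and the displayed set has volume at least $cR^{-2}|y|$. Therefore $|y|\le C/R$. By (3), $R^3M_{ab}$ is bounded, and each of its limit points is positive semidefinite with kernel exactly $L$. So $\liminf R^3\beta_{ab}^\top M_{ab}\beta_{ab}^\perp>0$. Pairs contained in $S$ have $\beta_{ab}^\perp=0$, and (1) finishes the proof. ∎

### A.3 Proof of convergence in Theorem 1

We claim that some settled sequence has $|S|\ge\min(m,5)$. Suppose not. By Lemma 4, every settled sequence then selects a proper menu of size four.

Fix one such sequence, with times $N$, limit $\bar\theta$ and menu $S$. By Lemmas 2–4, $V_\infty-V(\theta^N)=O(N^{-1/2})$. Hence (2) gives
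$$\sum_{n\ge N}\|\nabla V(\theta^n)\|^2\le CN^{-1/2}.\tag7$$
By Cauchy–Schwarz, $\|\theta^n-\theta^N\|\le C\sqrt\delta\,N^{1/4}$ for $N\le n\le(1+\delta)N$.

For any other menu $S'$ of size four, some $\bar\theta_a$ has positive distance from $L_{S'}$. So for a small fixed $\delta$, every settled sequence in these windows selects the same menu $S$. Choose one with times $N'\in[(1+\delta/2)N,(1+\delta)N]$. By Lemma 3(i),
$$\langle\theta^{N'}-\theta^N,\beta^\perp\rangle=o(N^{1/4}).\tag8$$

For $N\le n<N'$, put
$$x_n=N^{3/4}\langle\nabla V(\theta^n),\beta^\perp\rangle,\qquad y_n=N^{3/4}\|\nabla V(\theta^n)\|.$$
By (7), the average of $y_n^2$ is bounded by a constant $C_0$. Both $|x_n|$ and $N^{3/4}D_n$ are at most $Cy_n$.

For each $\gamma$ there is $c_\gamma>0$ such that, for large $N$, $y_n\le\gamma$ implies $x_n\ge c_\gamma$. Otherwise the violating times would contain a settled sequence contradicting Lemma 4.

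At least half of the times have $y_n\le\gamma_1:=\sqrt{2C_0}$. For any fixed $\gamma_2>\gamma_1$, the average of $x_n$ is therefore eventually at least $c_{\gamma_1}/2-CC_0/\gamma_2$. This is positive for large $\gamma_2$. So the left side of (8), which equals $\eta N^{-3/4}\sum x_n$, is at least $cN^{1/4}$. This contradiction proves the claim.

Thus $V_\infty=sV_S^*$ with $|S|\ge\min(m,5)$. If $V(\theta^0)\ge0$, monotonicity forces $s=1$. If $m\le5$, then $S=[m]$, and $s=1$ because $V(\theta^0)>-V^*$. The rate is proved in Section B.2. ∎

## B Dynamics near a menu

### B.1 Preliminaries

Fix $S$. In this section only $(\beta_a)_{a\in S}$ need be affinely independent. Subtracting a common vector from all the $\beta_a$ does not change $V$, so assume $\bar\beta=0$.

Put $\beta_a^\circ=\beta_a$ for $a\in S$. For each $b\notin S$, fix a point $\beta_b^\circ$ in the relative interior of a face of dimension $d\ge3$ of the simplex on $(\beta_a)_{a\in S}$. The face may be the whole simplex.

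After subtracting the mean of $(\theta_a)_{a\in S}$ from all the weights, write
$$\theta_a=\lambda\beta_a+\Delta_a\quad(a\in S),\qquad\theta_b=\lambda\beta_b^\circ+\xi_b\quad(b\notin S),$$
where $\sum_S\Delta_a=0$ and $\sum_S\beta_a\cdot\Delta_a=0$. A superscript $+$ denotes the next iterate. Since $\sum_ag_a=0$,
$$\begin{aligned}\lambda^+-\lambda&=\frac\eta\Lambda\Big(\langle\nabla V,\beta^\circ\rangle-\sum_{b\notin S}g_b\cdot\beta_b^\circ\Big),\\ \xi_b^+-\xi_b&=\eta g_b+\frac\eta{|S|}\sum_{i\notin S}g_i-(\lambda^+-\lambda)\beta_b^\circ.\end{aligned}\tag9$$

Define
$$Q(\Delta)=\sum_{a<b\text{ in }S}\frac1{|\beta_{ab}|}\int_{\Gamma_{ab}}(\Delta_{ab}\cdot y)^2\varphi(y)\,dy.$$
This form is positive definite. Indeed, $Q(\Delta)=0$ forces $\Delta_{ab}\parallel\beta_{ab}$ for all pairs. Summing around triangles shows that $\Delta$ is a multiple of $(\beta_a)_{a\in S}$, and hence zero.

**Lemma 5 (Expansion).** *As $\lambda\to\infty$, uniformly for bounded $\Delta$, $\xi$, $\eta$ and locally uniformly in $\beta$:*

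*(i) For $b\notin S$ and any $i\ne b$, the quantities $\mathbb E\pi_b(1+|X|^2)$ and $\|M_{bi}\|$ are $O(\lambda^{-d})$, and $|M_{bi}\beta^\circ_{bi}|=O(\lambda^{-d-1})$.*

*(ii) $\langle\nabla V,\beta^\circ\rangle=\lambda^{-3}(\kappa+Q(\Delta)+o(1))$.*

*(iii) $\|\Delta^+-\Delta\|=O(\eta\lambda^{-2})$ and $\|\Delta^+\|^2=\|\Delta\|^2-2\eta\lambda^{-2}(Q(\Delta)+o(1))$.*

*Proof.* Let $\Pi$ project onto the directions of the face containing $\beta_b^\circ$. Then $\max_S\beta_a\cdot x-\beta_b^\circ\cdot x\ge c|\Pi x|$, so
$$\pi_b\le e^{-c\lambda|\Pi x|+C|x|}.\tag{10}$$
This gives the bounds of order $\lambda^{-d}$. Also $\pi_b\pi_i\le\sqrt{\pi_b}\,e^{-|\theta_{bi}\cdot x|/2}$. Combining this with $|t|e^{-\lambda|t|/2}\le1/\lambda$ gains the extra factor in (i).

For $a,b\in S$, substitute $x=y+t\beta_{ab}/(\lambda|\beta_{ab}|^2)$ with $y\perp\beta_{ab}$. The Jacobian is $1/(\lambda|\beta_{ab}|)$, and $\beta_{ab}\cdot x=t/\lambda$. Let $\sigma$ be the logistic function. For almost every $y$,
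$$\pi_a\pi_b\to\sigma'(t+\Delta_{ab}\cdot y)\,\mathbf 1_{\Gamma_{ab}}(y).$$
Treatments outside $S$ do not affect this limit, because their $\beta^\circ$ lies off the segment $[\beta_a,\beta_b]$.

We have the domination $\pi_a\pi_b\varphi\le Ce^{-|t|-|y|^2/4}$, which also gives $|M_{ab}\beta_{ab}|=O(\lambda^{-2})$. Moreover,
$$\int t^2\sigma'(t+z)\,dt=2\zeta(2)+z^2,\qquad\int t\,\sigma'(t+z)\,dt=-z.$$
Insert these in (1), and use (i) for the pairs not contained in $S$. This gives (ii), $\|\nabla V\|=O(\lambda^{-2})$, and $\lambda^2\sum_Sg_a\cdot\Delta_a\to-Q(\Delta)$. Since $\Delta^+-\Delta$ is an orthogonal projection of $(\eta g_a)_{a\in S}$, (iii) follows. Uniformity follows by applying dominated convergence along convergent sequences of parameters. ∎

By (iii), for each $\tau>0$, the condition $\|\Delta\|\le\tau$ is preserved once $\lambda$ is large, as long as $\xi$ stays bounded. Indeed, the norm decreases when it exceeds $\tau/2$, and the steps are small. By (10), a trajectory with bounded $\Delta,\xi$ and $\lambda\to\infty$ is trapped on $S$.

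**Lemma 6 (Trap).** *Take $\beta_b^\circ=0$ for $b\notin S$, and put $q=|S|-1$ and $\epsilon=\max_{b\notin S}|\beta_b|$. Suppose that $q\ge4$ or $S=[m]$. For each $\tau>0$ there is $\lambda_0$, locally uniform in $\beta$, with the following properties. Start in the open set*
$$\mathcal T=\{\lambda>\lambda_0,\ \|\Delta\|<\tau,\ \|\xi\|<\tau\}.$$

*(i) If $q\ge5$ or $S=[m]$, then $\Delta$ and $\xi$ stay bounded and $\lambda\to\infty$.*

*(ii) If $q=4$, then $\Delta$ and $\xi$ stay bounded, and $\lambda^+-\lambda\asymp\eta\lambda^{-3}$, as long as $\lambda\le e^{c/\epsilon}$.*

*Proof.* While $\|\xi\|\le\tau+1$, we have $\|\Delta\|\le\tau$, and $\lambda^+-\lambda\asymp\eta\lambda^{-3}$ by (9) and Lemma 5(ii). If $S=[m]$, there is no $\xi$ and we are done.

Otherwise $d=q$. For $b\notin S$ we have $\beta_{bi}=\beta^\circ_{bi}+O(\epsilon)$, so Lemma 5(i) gives $|g_b|\le C(\epsilon\lambda^{-q}+\lambda^{-q-1})$. By (9), the total movement of $\xi$ is at most
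$$C\int_{\lambda_0}^{\lambda}(\epsilon t^{3-q}+t^{2-q})\,dt.$$
This is at most $C/\lambda_0$ if $q\ge5$, and at most $C\epsilon\log\lambda+C/\lambda_0$ if $q=4$. For large $\lambda_0$, it is less than one in the stated ranges. ∎

### B.2 Proofs

**Proof of the rate in Theorem 1.** Suppose that $V_\infty=V^*$, for any $m$. By Lemma 3, settled iterates have $S=[m]$ and $s=1$, and they lie within bounded distance of the ray through $\beta$. So Lemma 6(i) applies, and $\lambda_n\asymp n^{1/4}$.

Since $\sum\lambda_n^{-2}=\infty$, Lemma 5(iii) gives $\Delta\to0$. Then (9) gives $\lambda_n^4\sim4\eta\kappa n/\Lambda$. Finally,
$$V^*-V(\theta^n)=\int_{\lambda_n}^\infty\langle\nabla V(t\beta+\Delta^n),\beta\rangle\,dt\sim\frac{\kappa}{2\lambda_n^2},$$
which is the stated rate. ∎

**Proof of Theorem 3(a) and Corollary 4.** Part (a) is Lemma 6(i). In the corollary, the case $|S|\le4$ is Theorem 1. If $|S|\ge6$, the preceding proof shows that $\Delta\to0$ and $\lambda\to\infty$ before the addition. The new treatment has $\xi=0$, so a late addition starts in $\mathcal T$. ∎

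**Proof of Theorems 3(b) and 2(b).** Let the reference vector $\beta^*$ consist of a regular simplex of unit vectors on $S$, with all other coefficients zero. By symmetry, its trajectory from zero has $\Delta=\xi=0$. Also $\lambda^+-\lambda=\eta D/\Lambda$, where $D$ is positive and continuous in $\lambda$. So the trajectory reaches $\lambda\ge\lambda_0+1$ while $\eta n$ is still bounded.

The gradient is Lipschitz in $\theta$, and it is linear in $\beta$ with bounded coefficients. By Grönwall's inequality, the trajectories of all $\beta$ near $\beta^*$ also enter $\mathcal T$, uniformly in $\eta$. Instances form an open dense subset of this neighborhood. Taking $|S|=6$ proves Theorem 3(b).

For Theorem 2(b), take $|S|=5$. By Lemma 6(ii), reaching $\lambda\approx e^{c/\epsilon}$ takes at least $e^{c/\epsilon}$ steps. At that time $V\le V_S^*+C\lambda^{-4}$ by Lemma 5(i). Monotonicity extends this bound to all earlier times. On the other hand,
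$$V^*-V_S^*=\mathbb E\big(\beta_6\cdot X-\max_{a\in S}\beta_a\cdot X\big)_+\ge c\epsilon^5,$$
because the projection of $X$ onto $L_S$ has norm at most $c\epsilon$ with probability of order $\epsilon^4$. ∎

**Proof of Theorem 2(a).** We use Ważewski's retraction method. Extra coordinates stay zero by symmetry, so let $X=(W,Z)\in\mathbb R^3\times\mathbb R^2$. Let $v_1,\dots,v_4$ be a centered regular tetrahedron, and set
$$\beta_a=(v_a,e_1)\ \ (a\le4),\qquad\beta_5=(0,-4e_1),\qquad\beta_6=(0,e_1+z).$$
This is an instance whenever $z_2\ne0$.

Take $S=[5]$ and $\beta_6^\circ=(0,e_1)$, the center of a face with $d=3$. We consider only weights that are invariant under permutations of the first four treatments. Then $\xi=\xi_6$ and $g_6$ lie in the factor $\mathbb R^2$.

By Lemma 5(i), $g_6=\mathbb E[\pi_6(1-\pi_6)(z\cdot Z)Z]+O(\lambda^{-4})$. Substitute $W=y/\lambda$, and let $\lambda\to\infty$, $\Delta\to0$ and $z\to z^*$, with $z^*$ chosen below. Treatment 5 dominates when $Z_1<0$ and disappears when $Z_1>0$. By dominated convergence using (10), uniformly for bounded $\xi$,
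$$\lambda^3g_6\to F(\xi)=\mathbb E\big[\mathbf 1_{Z_1>0}\,(z^*\cdot Z)\,\psi(\xi\cdot Z)\,Z\big].$$
Here, with $\varphi_3$ the standard Gaussian density on $\mathbb R^3$,
$$\psi(t)=\varphi_3(0)\int_{\mathbb R^3}\sigma'\Big(t-\log\sum_ae^{v_a\cdot y}\Big)dy.$$
The logarithm is at least $\log4$, and $\sigma''>0$ on the negative axis. Hence $\psi(0)>0$ and $\psi'(0)>0$.

Put $J=\frac65I+e_1e_1^\top/\Lambda$ and $\kappa_1=\kappa/(1+6\Lambda/5)<\kappa$. In the same limit, (9) becomes
$$\lambda^+-\lambda=\frac{\eta}{\Lambda\lambda^3}\big(\kappa-F(\xi)\cdot e_1+o(1)\big),\qquad \xi^+-\xi=\frac{\eta}{\lambda^{3}}J\big(F(\xi)-\kappa_1e_1+o(1)\big).$$
Choose $z^*=2\kappa_1e_1/\psi(0)$. Then $F(0)=\kappa_1e_1$, and the Jacobian
$$F'(0)=\psi'(0)\,z_1^*\,\mathbb E[(Z_1)_+ZZ^\top]$$
is positive definite.

Let $|\xi|_*^2=\xi^\top J^{-1}\xi$. Choose $\tau$ so small that, for $|\xi|_*\le2\tau$,
$$\xi\cdot(F(\xi)-\kappa_1e_1)\ge c|\xi|^2,\qquad F(\xi)\cdot e_1\le(\kappa+\kappa_1)/2.$$
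Next choose $\tau'$ small, $z$ close to $z^*$ with $z_2\ne0$, and $\lambda_0$ large. In the region $\lambda\ge\lambda_0$, $\|\Delta\|\le\tau'$, $|\xi|_*\le2\tau$, we then have:

- $\lambda^+-\lambda\ge c\eta\lambda^{-3}$, and the bound on $\Delta$ is preserved;
- $|\xi^+-\xi|_*\le\tau/4$;
- $\xi^\top J^{-1}(\xi^+-\xi)>0$ whenever $|\xi|_*\ge\tau/2$.

Start at $\lambda=\lambda_0$, $\Delta=0$ and any $\xi^0$ in the disk $|\xi|_*\le\tau$. Interpolate the iterates linearly. Whenever the path first meets the boundary circle, $|\xi|_*$ is strictly increasing there.

Suppose that every path met the circle. The first meeting point would then depend continuously on $\xi^0$, and it would define a retraction of the disk onto its boundary. No such retraction exists. So some trajectory stays in the disk forever, and it is trapped on $[5]$. ∎

**Proof of Theorem 3(c).** Fix $\gamma>0$, let $N$ be large, and put $\ell=\log N$ and $\epsilon=\gamma/\sqrt\ell$. Here $c,C$ are absolute constants, while $C'$ may depend on $\gamma$.

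The reference problem has a menu $S$ of six treatments forming a regular simplex of unit vectors, with gains $G_a$. It also has $2N$ treatments with gains $\pm\epsilon Z_i$, where the $Z_i$ are further coordinates of $X$. Take $p=m-1$. Then $V_S^*\le C$, whereas $V^*\ge\epsilon\,\mathbb E\max_i|Z_i|\ge c\gamma$.

By symmetry, the logits along the trajectory from zero are $\lambda G_a$ and $\pm\alpha Z_i$. Let $f$ be the policy's mass outside $S$. Let $\bar G$ and $v$ be the mean and variance of $G_a$ under the policy conditioned on $S$. Let $\bar Z$ and $\overline{Z^2}$ be the first two moments of $\pm Z_i$ under the policy conditioned on the complement. Equation (1) gives
$$\begin{aligned}\lambda^+-\lambda&=\tfrac\eta\Lambda\,\mathbb E\big[(1-f)v+f(1-f)\bar G(\bar G-\epsilon\bar Z)\big],\\ \alpha^+-\alpha&=\tfrac\eta{2N}\,\mathbb E\big[\epsilon f(\overline{Z^2}-f\bar Z^2)-f(1-f)\bar G\bar Z\big].\end{aligned}$$
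We show by induction that $\lambda\ge0$ and $0\le\alpha\le C_1\epsilon\le1$, for an absolute constant $C_1$ chosen at the end.

*Basic bounds.* Put $T=N^{-1}\sum_i(1+Z_i^2)\cosh Z_i$. Its moments are bounded uniformly in $N$, and an eighth-moment bound gives $\mathbb P(T>C)\le CN^{-4}$. Under the induction hypothesis,
$$2N\le2\sum_i\cosh\alpha Z_i\le2NT,\qquad\overline{Z^2}\le T,\qquad0\le\bar Z\le\alpha T,\qquad\bar G\ge0.$$
Also $\max_aG_a\ge c|G|$, where $G$ is a five-dimensional Gaussian vector, and $\sum_ae^{\lambda G_a}\le6e^{\lambda\bar G}$. Consequently,
$$\mathbb E fT^2\le C\omega,\qquad 1-f\le3e^{\lambda\bar G}/N,\qquad\text{where }\omega=\min\{1,(\ell/\lambda)^5\}.$$
The negative term in the update of $\alpha$ is at most $C\eta\alpha/N$ in size. Hence $\alpha^+\ge0$ and $\alpha^+-\alpha\le C\eta\epsilon\omega/N$.

*Growth of $\lambda$.* Restrict to the event that $T\le C$, $G_1\in[1,2]$, $(1+\lambda)(G_1-G_2)\in[\frac12,1]$, and the other $G_a$ are negative. This gives
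$$\mathbb E(1-f)v\ge c\chi,\qquad\chi=(1+\lambda)^{-3}\min\{1,e^\lambda/N\}.$$
The other term in the update of $\lambda$ is negative only when $\bar G\le\epsilon\alpha T$, and $\epsilon\alpha\le C'/\ell$. By the basic bounds, its negative part has expectation at most
$$C'\ell^{-2}\min\{e^{C'\lambda/\ell}/N,\ \omega\}.$$
This is $o(\chi)$ as $N\to\infty$, uniformly in $\lambda$: use the first entry of the minimum for $\lambda\le\ell^{7/4}$ and the second otherwise. Thus $c\eta\chi\le\lambda^+-\lambda\le C$.

*Closing the induction.* Summing over the steps so far,
$$\alpha^+\le C\epsilon\int_0^\infty\frac{\omega}{N\chi}\,d\lambda\le C\epsilon\int_0^\infty(1+\lambda)^3\Big(e^{-\lambda}+\frac\omega N\Big)d\lambda\le C\epsilon\Big(1+\frac{\ell^4}N\Big).$$
For large $N$, the constant $C$ does not depend on $C_1$. So $C_1=2C$ closes the induction.

The reference trajectory therefore has $\Delta=0$, bounded $\xi$ and $\lambda\to\infty$. It enters $\mathcal T$ for a suitable $\tau$. As in the proof of part (b), an open set of nearby instances is trapped on $S$. On that set, $V_S^*/V^*\le C/\gamma$. Taking $\gamma$ large completes the proof. ∎
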